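# A Short Proof of Weak Convergence of a Projection Method for Variational Inequality and Fixed Point Problems in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the weak convergence theorem of Wang, Li, and Kou for a monotone Lipschitz continuous variational inequality and a nonexpansive fixed point problem that have a common solution. The common solutions are described by one family of linear inequalities, so both problems are handled in one passage to the limit. A single estimate then gives both the weak convergence of the iterates and the strong convergence of their projections onto the set of common solutions.

## 1. Introduction

Consider a real Hilbert space $H$, a nonempty closed convex set $\Omega\subset H$, and a mapping $f:\Omega\to H$. The variational inequality $\mathrm{VI}(f,\Omega)$ asks for a point $x^*\in\Omega$ with

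$$\langle f(x^*),v-x^*\rangle\ge 0,\quad\forall v\in\Omega. \tag{1}$$

We write $\Omega^*$ for its solution set. Given a nonexpansive mapping $S:\Omega\to\Omega$ with fixed point set $F(S)$, we look for a point of $C:=F(S)\cap\Omega^*$.

Many projection methods for (1) descend from the extragradient method of Korpelevich [1]. Solodov and Svaiter [2] choose a point $z_k$ by a line search and then take the projection

$$x_{k+1}=P_{H_k}(x_k),\qquad H_k=\{x\in\Omega\mid\langle f(z_k),x-z_k\rangle\le0\}. \tag{2}$$

To reach a point of $C$ when $f$ is inverse strongly monotone, Takahashi and Toyoda [3] used

$$x_{k+1}=\alpha_kx_k+(1-\alpha_k)SP_\Omega(x_k-\lambda_kf(x_k)). \tag{3}$$

Nadezhkina and Takahashi [4] treated monotone Lipschitz continuous $f$ by inserting an extragradient step in (3). Wang, Li, and Kou [5] inserted the step (2) instead; Zheng [6] studied a related scheme. The main result of [5], its Theorem 9, assumes that $f$ is monotone and Lipschitz continuous, that $C\neq\emptyset$, and that $\alpha_k$ stays in a compact subinterval of $(0,1)$. It states that three sequences produced by the method converge weakly to one point $x^*\in C$, and that $x^*=\lim_kP_C(x_k)$.

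The proof in [5] calls on Schu's lemma, the demiclosedness principle, the maximal monotonicity of $f$ plus the normal cone of $\Omega$, and Opial's condition. It gives no argument for the formula $x^*=\lim_kP_C(x_k)$. We know of no other published proof of this theorem. The shortest one we can assemble from the literature begins with the usual descent and line search estimates and then needs five further steps:

1. demiclosedness of $I-S$, to put weak cluster points in $F(S)$;
2. Minty's lemma, to put them in $\Omega^*$, as in [7, Lemma 4.3];
3. closedness and convexity of $F(S)$ and $\Omega^*$, to define $P_C$;
4. a Cauchy estimate for $\{P_C(x_k)\}$, as in [3];
5. identification of the limit of this sequence with the weak cluster points.

We keep the usual estimates (compare [2, 4, 7]) and replace these five steps by two short lemmas, both proved in full. Lemma 1 replaces steps 1–3 by describing $C$ through the single monotone mapping

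$$g:=f+I-S. \tag{4}$$

Lemma 2 replaces steps 4 and 5 by bounding the distance from $P_C(x_k)$ to a weak cluster point directly.

Both lemmas have antecedents. Lemma 1 uses Minty's segment argument [8] and the monotonicity of $I-S$, which Browder exploited in [9]. Merging two problems by testing against a common solution is a device used by Bruck [10] for nonexpansive mappings (see [11, Lemma 2.2]) and by Kangtunyakarn for inverse strongly monotone mappings. The statement of Lemma 2 is known [12], and the expansion in its proof is familiar from the theory of asymptotic centers [13, Section 3]. Our contribution is the shorter route to the theorem.

Section 2 contains the two lemmas. Section 3 recalls the algorithm and proves the main theorem. Section 4 applies the same proof to the second algorithm of [5].

## 2. Preliminary and Basic Results

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence, and $I$ is the identity. A weak cluster point of a sequence is the weak limit of a subsequence.

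We take only the following textbook facts for granted. Closed convex sets are weakly closed. A bounded sequence in $H$ has a weak cluster point, and it converges weakly if it has only one. The nearest point projection $P_K$ onto a nonempty closed convex set $K$ satisfies

$$\langle x-P_K(x),v-P_K(x)\rangle\le0,\quad\forall x\in H,\ v\in K, \tag{5}$$

or equivalently, after expanding the squares,

$$\|P_K(x)-v\|^2\le\|x-v\|^2-\|x-P_K(x)\|^2. \tag{6}$$

**Standing assumptions.** From now on $C=F(S)\cap\Omega^*$ is nonempty, $f:\Omega\to H$ is monotone and $L$-Lipschitz continuous, and $S:\Omega\to\Omega$ is nonexpansive. Thus, for all $u,v\in\Omega$,

$$\langle f(u)-f(v),u-v\rangle\ge0,\quad\|f(u)-f(v)\|\le L\|u-v\|,\quad\|Su-Sv\|\le\|u-v\|. \tag{7}$$

The algorithms do not use $L$, so we may enlarge it and assume $L\ge1$. Monotonicity and (1) give

$$\langle f(v),v-p\rangle\ge0,\quad\forall v\in\Omega,\ p\in C. \tag{8}$$

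**Lemma 1.** *The mapping $g=f+I-S$ is monotone, and*

$$C=\{u\in\Omega\mid\langle g(v),v-u\rangle\ge0\ \text{ for all }v\in\Omega\}. \tag{9}$$

*In particular, $C$ is closed and convex.*

*Proof.* Since $\langle Su-Sv,u-v\rangle\le\|u-v\|^2$, the mapping $I-S$ is monotone, and hence so is $g$. If $u\in C$ and $v\in\Omega$, then $\langle g(v),v-u\rangle\ge\langle g(u),v-u\rangle=\langle f(u),v-u\rangle\ge0$.

Conversely, let $u$ belong to the right side of (9). Replace $v$ by $u+s(v-u)$ with $0<s\le1$, divide by $s$, and let $s\to0$. As $g$ is continuous,

$$\langle g(u),v-u\rangle\ge0,\quad\forall v\in\Omega. \tag{10}$$

Take $v=p\in C$. By (8), $\langle f(u),p-u\rangle\le0$, so (10) forces $\langle u-Su,p-u\rangle\ge0$. Therefore

$$\|p-u\|^2+\|u-Su\|^2\le\|p-Su\|^2\le\|p-u\|^2. \tag{11}$$

Hence $Su=u$. Now $g(u)=f(u)$, and (10) says that $u\in\Omega^*$. $\square$

**Lemma 2.** *Suppose that $\{\|x_k-p\|\}$ is nonincreasing for every $p\in C$. If $w\in C$ is a weak cluster point of $\{x_k\}$, then $P_C(x_k)\to w$.*

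*Proof.* Fix $k$ and put $p=P_C(x_k)$. For $j\ge k$ we have $\|x_j-p\|\le\|x_k-p\|\le\|x_k-w\|$, and so

$$\|x_j-w\|^2+2\langle x_j-w,w-p\rangle+\|w-p\|^2\le\|x_k-w\|^2. \tag{12}$$

Letting $j\to\infty$ along a subsequence for which $x_j\rightharpoonup w$, we obtain

$$\|w-P_C(x_k)\|^2\le\|x_k-w\|^2-\lim_{j\to\infty}\|x_j-w\|^2. \tag{13}$$

This limit exists along the whole sequence because $w\in C$. Hence the right side tends to $0$ as $k\to\infty$. $\square$

## 3. The Algorithm and Its Convergence Analysis

We first recall the method of [5].

**Algorithm A.** *Step 0.* Choose $x_0\in\Omega$, $\delta,\gamma\in(0,1)$, and $\{\alpha_k\}\subset[a,b]$, where $0<a\le b<1$. Set $k=0$.

*Step 1.* Put

$$y_k=P_\Omega(x_k-f(x_k)),\qquad r_k=x_k-y_k. \tag{14}$$

Let $\eta_k$ be the first of the numbers $\eta=1,\gamma,\gamma^2,\dots$ for which

$$\langle f(x_k-\eta r_k),r_k\rangle\ge\delta\|r_k\|^2. \tag{15}$$

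*Step 2.* With $z_k=x_k-\eta_kr_k$ and $H_k=\{x\in\Omega\mid\langle f(z_k),x-z_k\rangle\le0\}$, put

$$t_k=P_{H_k}(x_k),\qquad x_{k+1}=\alpha_kx_k+(1-\alpha_k)St_k. \tag{16}$$

Increase $k$ by one and return to Step 1.

*Remark 3.* In [5] the iteration halts when the residual vanishes, and the convergence theorem concerns the infinite runs. We omit the stopping test and allow $r_k=0$, so all of those runs are covered. A vanishing residual does not by itself give a point of $C$. For example, if $\Omega=H=\mathbb R$, $f=S=0$, and $x_0=1$, then $r_1=0$, while $x_1=\alpha_0\notin C=\{0\}$.

**Theorem 4.** *Under the standing assumptions, Algorithm A is well defined. Moreover, $C\subset H_k$ and $\eta_k\ge c:=\gamma(1-\delta)/L$ for every $k$.*

*Proof.* Suppose that $x_k\in\Omega$. By (5) and (14),

$$\langle f(x_k)-r_k,v-y_k\rangle\ge0,\quad\forall v\in\Omega. \tag{17}$$

The choice $v=x_k$ gives $\langle f(x_k),r_k\rangle\ge\|r_k\|^2$. For $\eta\in[0,1]$ the point $x_k-\eta r_k$ lies in $\Omega$, so Lipschitz continuity yields

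$$\langle f(x_k-\eta r_k),r_k\rangle\ge(1-L\eta)\|r_k\|^2. \tag{18}$$

Thus every trial value $\eta\le(1-\delta)/L$ passes (15). The search therefore ends, with $\eta_k=1$ or $\eta_k/\gamma>(1-\delta)/L$. In both cases $\eta_k\ge c$.

Taking $v=z_k$ in (8) shows that the closed convex set $H_k\subset\Omega$ contains $C$. Hence $t_k$ exists and $x_{k+1}\in\Omega$. $\square$

**Theorem 5.** *Under the standing assumptions, the sequences of Algorithm A satisfy, for all $p\in C$,*

$$\|x_{k+1}-p\|^2\le\|x_k-p\|^2-a(1-b)\left(\|x_k-t_k\|^2+\|x_k-St_k\|^2\right). \tag{19}$$

*Furthermore, $\{x_k\}$ and $\{y_k\}$ are bounded, and*

$$x_k-t_k\to0,\qquad x_k-St_k\to0,\qquad x_k-y_k\to0. \tag{20}$$

*Proof.* Expanding the square of the convex combination in (16) gives

$$\|x_{k+1}-p\|^2=\alpha_k\|x_k-p\|^2+(1-\alpha_k)\|St_k-p\|^2-\alpha_k(1-\alpha_k)\|x_k-St_k\|^2. \tag{21}$$

Since $Sp=p\in H_k$, (6) gives $\|St_k-p\|^2\le\|t_k-p\|^2\le\|x_k-p\|^2-\|x_k-t_k\|^2$, and (19) follows. Summing (19) over $k$ proves that $\{x_k\}$ is bounded and yields the first two limits in (20).

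By (18) with $\eta=0$, we have $\|r_k\|\le\|f(x_k)\|$. As $f$ is Lipschitz continuous, $\{r_k\}$, $\{y_k\}$, $\{z_k\}$, and $\{f(z_k)\}$ are therefore bounded. Using $\eta_k\ge c$, (15), and $t_k\in H_k$, we conclude that

$$c\delta\|r_k\|^2\le\langle f(z_k),x_k-z_k\rangle\le\langle f(z_k),x_k-t_k\rangle\to0. \tag{22}$$

This is the third limit. $\square$

We can now prove the main theorem, [5, Theorem 9].

**Theorem 6.** *Suppose that $\Omega\subset H$ is nonempty, closed, and convex, $f:\Omega\to H$ is monotone and Lipschitz continuous, $S:\Omega\to\Omega$ is nonexpansive, and $F(S)\cap\Omega^*\ne\emptyset$. Then there is a point $x^*\in F(S)\cap\Omega^*$ such that the sequences of Algorithm A satisfy*

$$x_k\rightharpoonup x^*,\qquad y_k\rightharpoonup x^*,\qquad t_k\rightharpoonup x^*,\qquad P_{F(S)\cap\Omega^*}(x_k)\to x^*. \tag{23}$$

*Proof.* Put $e_k:=g(y_k)-(f(x_k)-r_k)=f(y_k)-f(x_k)+x_k-Sy_k$. By (20),

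$$\|e_k\|\le L\|y_k-x_k\|+\|x_k-St_k\|+\|t_k-y_k\|\to0. \tag{24}$$

For each $v\in\Omega$, the monotonicity of $g$, (17), and the boundedness of $\{y_k\}$ give

$$\langle g(v),v-y_k\rangle\ge\langle g(y_k),v-y_k\rangle\ge\langle e_k,v-y_k\rangle\to0. \tag{25}$$

Let $w$ be any weak cluster point of $\{x_k\}$. Then $w\in\Omega$, and by (20) it is also a weak cluster point of $\{y_k\}$. So (25) gives $\langle g(v),v-w\rangle\ge0$ for all $v\in\Omega$, and $w\in C$ by Lemma 1. By (19) and Lemma 2, $P_C(x_k)\to w$.

Since $\{P_C(x_k)\}$ has at most one limit, the bounded sequence $\{x_k\}$ has exactly one weak cluster point $x^*$. Thus $x_k\rightharpoonup x^*=\lim_kP_C(x_k)$. By (20), $\{y_k\}$ and $\{t_k\}$ have the same weak limit. $\square$

## 4. Further Study

The second method of [5] adapts each line search to the preceding step size. We again omit the stopping test.

**Algorithm B.** *Step 0.* Choose the data of Algorithm A, together with $\eta_{-1}>0$ and $\theta>1$. Set $k=0$.

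*Step 1.* Put

$$\tau_k=\min\{\theta\eta_{k-1},1\},\qquad y_k=P_\Omega(x_k-\tau_kf(x_k)),\qquad r_k=x_k-y_k. \tag{26}$$

Let $\eta_k$ be the first of the numbers $\eta=\tau_k,\gamma\tau_k,\gamma^2\tau_k,\dots$ for which

$$\langle f(x_k-\eta r_k),r_k\rangle\ge\frac{\delta}{\tau_k}\|r_k\|^2. \tag{27}$$

*Step 2.* Compute $z_k$, $H_k$, $t_k$, and $x_{k+1}$ as in Algorithm A. Increase $k$ by one and return to Step 1.

The next result is stated without proof as [5, Theorem 14].

**Theorem 7.** *Under the hypotheses of Theorem 6, Algorithm B is well defined, and its sequences satisfy (23) for some $x^*\in F(S)\cap\Omega^*$.*

*Proof.* In place of (17), the projection inequality (5) gives

$$\langle f(x_k)-\tau_k^{-1}r_k,v-y_k\rangle\ge0,\quad\forall v\in\Omega. \tag{28}$$

Taking $v=x_k$ and using $0<\tau_k\le1$, we get for $\eta\in[0,1]$

$$\langle f(x_k-\eta r_k),r_k\rangle\ge(\tau_k^{-1}-L\eta)\|r_k\|^2\ge\frac{1-L\eta}{\tau_k}\|r_k\|^2. \tag{29}$$

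Again every trial value $\eta\le(1-\delta)/L$ is accepted. As in Theorem 4, the iteration is well defined and $C\subset H_k$. Moreover, $\eta_k\ge\min\{\tau_k,c\}\ge\min\{\eta_{k-1},c\}$, so induction gives

$$1\ge\tau_k\ge\eta_k\ge c':=\min\{\eta_{-1},c\}>0. \tag{30}$$

Since $\tau_k\le1$, (27) implies (15), and the first inequality in (29) implies (18). Hence the proof of Theorem 5 applies with $c'$ in place of $c$, and (19), (20), and (24) hold. By (28), the inequalities in (25) hold with $e_k$ replaced by $e_k+(\tau_k^{-1}-1)r_k$. This vector tends to $0$ by (20), (24), and (30). The rest of the proof of Theorem 6 is unchanged. $\square$

## 5. Conclusions

For a monotone Lipschitz continuous $f$ and a nonexpansive $S$ with $F(S)\cap\Omega^*\neq\emptyset$, both convergence theorems of [5] follow from the projection inequality and elementary facts on weak convergence. This includes the formula for the limit. The mapping $f+I-S$ removes the need to treat the two problems separately, and estimate (13) gives the uniqueness of the weak cluster point and the formula for it at the same time.
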